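# Conditional NP-Hardness of Learning Formulas by Polynomial-Size Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

It is open whether learning linear-size Boolean formulas by formulas of arbitrary polynomial size is NP-hard. The information-theoretic reductions introduced by Hirahara (FOCS'22) meet a barrier once the gap between the two sizes exceeds the length $n$ of an example. We prove NP-hardness for every polynomial gap, under randomized polynomial-time many-one reductions, assuming a worst-case lower bound on the space complexity of linear algebra. The assumption is a strong quantitative form of $\oplus\mathsf L\ne\mathsf L$. It is not known to imply $\mathsf P\neq\mathsf{NP}$.

Under this assumption, for every $k\ge2$ and $\epsilon>0$, it is NP-hard to weakly learn degree-$k$ polynomials over $\mathrm{GF}(2)$ with $n^\epsilon$ monomials by logarithmic-space programs of size $n^{k-\epsilon}$. The exponent $k$ is optimal. Consequently, formulas, branching programs and constant-depth threshold circuits are properly learnable if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.

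The proof compresses a very long secret-sharing example into a short obfuscated matrix program. We show that a successful hypothesis knows a large tree of keys, and that these keys can be read from it in logarithmic space.

## 1 Introduction

This paper asks how much larger than the target concept a hypothesis may be while learning remains NP-hard. We first describe the barrier that limits existing reductions and then state our results.

### 1.1 PAC Learning and the Linear Barrier

A polynomial-time PAC learner [Val84] may output a hypothesis of any polynomial size. To rule out such a learner, one needs hardness for every polynomial gap between concept size and hypothesis size. NP-hardness of this strength is known for weak representations, such as finite automata [PW93] and DNF formulas [ABFKP08]. For monotone circuits, hardness was recently derived from the Exponential Time Hypothesis [CRGS26].

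For general formulas, hardness of learning rests on cryptographic or average-case assumptions [KV94; DV21]. Hirahara [Hir22, Section 1.1] points out that it is unknown whether learning linear-size $\mathsf{NC}^1$ by polynomial-size $\mathsf{NC}^1$ is NP-hard.

The same paper proves NP-hardness of learning programs with a gap of $n^{1/(\log\log n)^{O(1)}}$, where $n$ is the length of an example. Its soundness analysis bounds the information in a hypothesis and ignores the cost of evaluating it. Such an analysis has a natural limit. About $s$ examples suffice to predict a concept of size $s$, and a hypothesis of size about $sn$ can store them.

Several results make this limit formal. A gap of $1.01n$ against polynomial-time programs would exclude Heuristica [Hir22, Proposition A.1]. Hirahara and Nanashima [HN26] obtained a nearly optimal factor for the monotone assignment problem behind the reduction, and showed that a linear factor lies in $\mathsf{coAM}$. Related barriers apply to improper learning [ABX08]. Cryptography does give large gaps for related meta-computational problems [HIR23; Hir23], but these results assume witness encryption or one-way functions.

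A reduction that passes the linear barrier should therefore use the efficiency of the hypothesis, as proposed in [Hir22, Section 3]. We give such a reduction for hypotheses that can be evaluated in logarithmic space.

### 1.2 Every Polynomial Gap

Let $\mathrm{KS}^S(F)$ be the length of a shortest program that computes the Boolean function $F$ in space $S$. The program is stored in read-only memory, so it may contain a large lookup table. Parity branching programs are the nonuniform model for $\oplus\mathsf L$ and capture linear algebra over $\mathrm{GF}(2)$. Both notions are defined in Section 4.

**Hypothesis 1.1.** *For every constant $\delta>0$, there is a randomized algorithm that, given $\nu$, runs in time $2^{O(\nu)}$ and outputs a parity branching program of size at most $2^{\delta\nu}$ on $\nu$ variables. For every constant $C$, the function $F$ computed by this program satisfies*
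$$\mathrm{KS}^{C\nu}(F)\ge2^{(1-\delta)\nu}$$
*with probability $1-o(1)$.*

Informally, a machine with too little space for linear algebra cannot do much better than store the answers. One candidate is $F(z)=\det(A_0+z_1A_1+\dots+z_\nu A_\nu)$ for random binary matrices of dimension $2^{\delta\nu/4}$.

The lower bound is worst-case, since it concerns only programs that are correct on every input. It is stronger than $\oplus\mathsf L\not\subseteq\mathsf L/\mathsf{poly}$, and we have not seen it stated in this form. Similar assumptions against nearly maximal advice are used in derandomization [CT21].

**Theorem 1.2.** *Assume Hypothesis 1.1. Fix an integer $k\ge2$ and constants $\epsilon\in(0,1)$ and $c\ge1$. Given a circuit that samples a distribution $\mathcal E$ on $\{0,1\}^n\times\{0,1\}$, the following cases are NP-hard to distinguish under randomized polynomial-time many-one reductions.*

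**Yes:** *Some polynomial $f$ over $\mathrm{GF}(2)$, of degree at most $k$ and with at most $n^\epsilon$ monomials, satisfies*
$$\Pr_{(x,b)\sim\mathcal E}[f(x)=b]=1.$$

**No:** *Every program $M$ of size $n^{k-\epsilon}$ and space $c\log n$ satisfies*
$$\Pr_{(x,b)\sim\mathcal E}[M(x)=b]\le\frac12+n^{-c}.$$

The exponent is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Gaussian elimination finds a consistent polynomial of degree $k$, which is a logarithmic-space program of size $O(n^k)$. Already for $k=2$, the gap is nearly $n^2$. Letting $k$ grow gives the following answer to the question about $\mathsf{NC}^1$.

**Corollary 1.3.** *Assume Hypothesis 1.1. Let $\mathcal C$ be the class of Boolean formulas, of branching programs, or of threshold circuits of any fixed depth at least 3.*

1. *For every constant $c$, the following is NP-hard under randomized polynomial-time reductions. Given labeled examples of length $n$, distinguish whether some member of $\mathcal C$ of size $n$ is consistent with them, or no member of size $n^c$ is.*
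2. *Linear-size members of $\mathcal C$ are PAC learnable by $\mathcal C$ in polynomial time if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$. The same holds for weak learning.*

These results are conditional and do not cover general circuits, so they do not exclude Heuristica. Some lower bound is hard to avoid. An unconditional proof of Theorem 1.2 would show that either $\mathsf P\ne\mathsf L$ or Heuristica does not exist (Appendix A).

## 2 An Overview of the Proof

### 2.1 Compressing an Example

In the reduction of [Hir22], the label $b$ is secret-shared among many parties. Party $\sigma$ has a fixed key $f_\sigma$. An example gives that party a random vector whose inner product with $f_\sigma$ is its share. A hypothesis must know the keys of an authorized set of parties. The gap is at most the number of parties, which is less than the length of an example.

We use $q^k$ parties and examples of length about $q$. We start from a linear secret sharing scheme on $q$ parties. In the Yes case, some $q^\gamma$ parties can reconstruct the secret. In the No case, at least $q^{1-\gamma}$ are needed. We take the $k$-th tensor power of this scheme, and give the learner a short program that computes the resulting long example.

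Independent random keys would prevent this compression. Our key $f_\sigma$ is instead the solution of a small linear system $A_\sigma f_\sigma=0$. A vector orthogonal to the key is a combination of rows of $A_\sigma$, so it can be generated without solving the system. The systems have a short joint description, while Hypothesis 1.1 makes their solutions incompressible for small-space programs.

The compressed example must also hide the randomness used to generate it. We represent it as a product of $k$ matrices, add random unreachable and dead states, and randomize the bases. We prove that, to a logarithmic-space observer, the result depends only on the function computed.

This step builds on several known ideas: Kilian's randomization [Kil88], the hardness of matrix rank in fine-grained cryptography [IK02; DVV16], and matrix pseudorandom functions [LW09]. Its closest relatives are obfuscation of ordered decision diagrams [GR07], truth-table-compressing obfuscation [LPST16], and function-hiding encryption from multilinear maps [Lin17].

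### 2.2 Extracting the Keys

The hybrid argument of [Hir22] erases the shares of all unknown parties. We cannot do this, because an arbitrary set of parties does not fit into a compressed example.

We instead view the parties as the leaves of a $q$-ary tree of depth $k$, and erase shares only along one path at a time. If a hypothesis notices a change at a node, it must notice changes at $q^{1-\gamma}$ of the node's children. Every hybrid in this argument adds at most $k+1$ product functions to the example, so it remains short.

At a leaf, the behavior of the hypothesis reveals the key. The tree costs $O(\log q)$ bits per leaf to describe, while each key contains many values of the hard function $F$. A small hypothesis therefore yields a short small-space program for $F$, contradicting Hypothesis 1.1.

The argument never enumerates NP witnesses, and it loses only a polynomial factor in advantage. This is why the reduction runs in polynomial time.

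## 3 Open Problems

**Weaker assumptions.** Does Corollary 1.3 follow from a superpolynomial branching program lower bound for $\oplus\mathsf L$? Our obfuscation needs nothing more. Nearly maximal hardness is used only to pay for the description of the tree and of the values it fails to cover.

**General circuits.** A polynomial-time hypothesis can compute ranks, so our obfuscation does not fool it. Excluding Heuristica by this route requires a different way to compress examples.

**Truth tables.** Can a polynomial gap be obtained for the formula size of a partial truth table? This requires examples of logarithmic length.

**Organization.** Section 4 collects the basic tools. Section 5 constructs the secret sharing instance, and Section 6 constructs the obfuscator. Section 7 defines the examples and proves the extraction lemma. Section 8 proves the main results.

## 4 Preliminaries

Vectors and matrices are over $\mathbb F_2$ unless stated otherwise. We write $e_j$ for a unit vector. Inequalities between growing parameters are asserted for sufficiently large inputs.

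### 4.1 Space-Bounded Programs

Fix a universal machine with read-only random access to a program and an input, and with constant-factor overhead in space. The *size* of a program is its length. It has *space* $S$ if it halts on every input of the relevant length using at most $S$ bits of work space. This defines $\mathrm{KS}^S(F)$.

A formula, a branching program, or a fixed-depth threshold circuit described by $s\le n^{O(1)}$ bits gives a program of size $s+O(1)$ and space $O(\log n)$.

### 4.2 Parity Branching Programs and Matrix Rank

A *parity branching program* of size $s$ consists of affine functions $a_{ij}(z)$ for $0\le i<j\le s$. Its path sums are
$$\pi_0(z)=1,\qquad \pi_j(z)=\sum_{i<j}a_{ij}(z)\,\pi_i(z),\tag{1}$$
and it computes $\pi_s(z)$.

**Definition 4.1.** *Let $C\in\mathbb F_2^{r\times\kappa}$, $K\in\mathbb F_2^{\kappa\times m}$ and $Y\in\mathbb F_2^{r\times m}$ be independent and uniform. Let $\Phi$ be a random affine map independent of them. The distributions of $\Phi(C,CK)$ and $\Phi(C,Y)$ form a* $\kappa$-rank pair *with $m$ columns.*

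*The* $\kappa$-rank advantage *of $M\colon\{0,1\}^n\to\{0,1\}$ is the supremum of its distinguishing advantage over all $\kappa$-rank pairs on $\{0,1\}^n$ with at most $n$ columns.*

The next lemma is the worst-case to average-case argument of [IK02; DVV16], adapted to our setting.

**Lemma 4.2.** *Assume Hypothesis 1.1. For every integer $c\ge1$, all large $\kappa$ and all $n\le\kappa^c$, every $n$-input program of size $\kappa^c$ and space $c\log\kappa$ has $\kappa$-rank advantage at most $\kappa^{-c}$.*

*Proof.* Suppose that $M$ has larger advantage, and fix $\Phi$ by averaging. Let $\mathcal D_i$ be the distribution of $\Phi(C,Y)$ when the first $i$ columns of $Y$ are uniform and the others are the corresponding columns of $CK$. For some $i$, the program $M$ distinguishes $\mathcal D_{i-1}$ from $\mathcal D_i$ with advantage at least $\kappa^{-2c}$.

Apply Hypothesis 1.1 with $\delta=1/(5c+3)$ and $\nu=\lfloor(5c+3)\log\kappa\rfloor$. The resulting $F$ has a parity branching program of size at most $\kappa$. Insert isolated nodes to make the size $\kappa+1$.

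Define $A(z)\in\mathbb F_2^{(\kappa+1)\times\kappa}$ by letting entry $(j,j')$ be $a_{j'j}(z)$ if $j'<j$, one if $j'=j$, and zero otherwise. Let $y(z)_j=a_{0j}(z)$. The first $\kappa$ equations of $A(z)\pi=y(z)$ have the unique solution given by (1), and the last equation says that $F(z)=0$. Thus $A(z)$ has full column rank, and $y(z)$ lies in its column span exactly when $F(z)=0$.

Choose a uniform $r\times(\kappa+1)$ matrix $L$ and put $C=LA(z)$. Let column $i$ of $Y$ be $Ly(z)$ plus column $i$ of $CK$, and generate the other columns as in $\mathcal D_i$. Then $\Phi(C,Y)$ has distribution $\mathcal D_{i-1}$ if $F(z)=0$ and $\mathcal D_i$ if $F(z)=1$. For fixed random choices, it is an affine function of $z$.

By Hoeffding's inequality and a union bound over $z$, there are $O(\nu\kappa^{4c})$ such affine maps for which the number of images accepted by $M$ determines $F(z)$ by a threshold test. Storing these maps and $M$ gives a program for $F$ of size at most $\kappa^{5c+1}$ and space $O(\nu)$. The constant in the space bound depends only on $c$. This contradicts the lower bound $2^{(1-\delta)\nu}\ge\kappa^{5c+2}/2$. $\square$

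### 4.3 Covering by Translates

**Lemma 4.3.** *Fix $\gamma>0$ and let $q=2^\ell$. In time $q^{O(1)}$ one can construct $\Gamma\subseteq\mathbb F_2^\ell$ with $|\Gamma|\le q^{3\gamma}$ such that, whenever $|X|\ge q^{1-\gamma}$, the set $X+\Gamma$ misses at most a $q^{-\gamma}$ fraction of $\mathbb F_2^\ell$.*

*Proof.* Take the support of a $q^{-\gamma}$-biased multiset of size $O(\ell^2q^{2\gamma})$ [AGHP92]. Its Cayley graph has no edge between $X$ and the complement $X'$ of $X+\Gamma$. The expander mixing lemma gives $|X||X'|\le q^{2-2\gamma}$. $\square$

## 5 Sparse Solutions of Linear Systems

This section is unconditional. Polynomial-factor hardness for coding problems was established in recent work [Ope26; SVP26], and we make no novelty claim for the approximation factor below. We give a full proof because we need these particular bounds in both cases. The proof combines the power-sum idea of [Ope26] with the encoding of Parvaresh and Vardy [PV05].

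For $H\in\mathbb F_2^{q\times q}$ and $t\in\mathbb F_2^q$, call $\xi$ a *solution* if $H\xi=0$ and $\langle t,\xi\rangle=1$. In the associated secret sharing scheme, a bit $b$ is shared as $bt$ plus a random combination of the rows of $H$. Solutions are exactly the linear reconstruction procedures.

**Theorem 5.1.** *For every constant $\gamma>0$, the following cases are NP-hard to distinguish under deterministic polynomial-time many-one reductions.*

**Yes:** *$(H,t)$ has a solution of weight at most $q^\gamma$.*

**No:** *Every solution has weight at least $q^{1-\gamma}$.*

*Here $q$ is a power of two and is at least the cube of the length of the original instance.*

*Proof.* We reduce from solvability of quadratic equations over $\mathbb F_2$ in variables $\beta_1,\dots,\beta_N$. By adding unused variables, assume that there are at most $N$ equations. Let $V$ be the set of words of length at most two over $[N]$. Put $\beta_\varnothing=1$ and $\beta_{ij}=\beta_i\beta_j$, so that each equation has the form $\sum_{v\in V}\psi_v\beta_v=0$.

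Let $r$ be a large constant, $h=N^r$ and $J=h^r$. Let $\mathbb L$ be the smallest field of characteristic two with at least $2hrN$ elements. Let $\mathbb K=\mathbb L(\vartheta)$ be an extension of degree $N$, and put $\alpha_j=\vartheta^{j-1}$ for $j\in[N]$. These fields can be constructed in deterministic polynomial time.

For $0\le i<J$, let $\mu_i$ be the monomial in $r$ variables whose exponents are the base-$h$ digits of $i$. The unknowns are elements $\xi_v(a)\in\mathbb K$, for $v\in V$ and $a\in\mathbb L^r$, written in a basis over $\mathbb F_2$. Define
$$E_v(P)=\sum_a\xi_v(a)P(a),\qquad m_v(i)=E_v(\mu_i).$$
We impose the following constraints whenever all their indices are less than $J$:

1. $E_v(\mu_i\mu_j)=m_v(i+j)$.
2. $m_v(2i)=m_v(i)^2$.
3. $m_v(i+1)=\sum_{j\in[N]}\alpha_jm_{vj}(i)$, for words $v$ of length at most one.
4. $\sum_v\psi_vm_v(i)=0$, for each given equation.
5. $m_\varnothing(0)=1$.

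Squaring is linear over $\mathbb F_2$, so constraints 1–4 are homogeneous linear equations in the bits of $\xi$. They define $H$. Constraint 2 forces $m_\varnothing(0)\in\mathbb F_2$, so constraint 5 is a single equation $\langle t,\xi\rangle=1$.

Pad the number of bits to a power of two $q$, and use row reduction and zero rows to make $H$ square. Then
$$q=N^{r^2+r+3+o(1)}.$$

*Completeness.* Let $\beta$ satisfy the equations, and put $\zeta=\sum_j\alpha_j\beta_j$. For $i\in[r]$, choose a polynomial $c_i$ over $\mathbb L$ of degree less than $N$ with $c_i(\vartheta)=\zeta^{h^{i-1}}$. Write $c=(c_1,\dots,c_r)$.

Lagrange interpolation gives $\lambda_p\in\mathbb K$ such that $P(\vartheta)=\sum_{p\in\mathbb L}\lambda_pP(p)$ whenever $\deg P<|\mathbb L|$. Set
$$\xi_v(a)=\beta_v\sum_{p:\,c(p)=a}\lambda_p.$$
Each $(\mu_i\mu_j)\circ c$ has degree less than $2hrN$. Hence $E_v(\mu_i\mu_j)=\beta_v\zeta^{i+j}$ and $m_v(i)=\beta_v\zeta^i$, and all five constraints hold. At most $|\mathbb L|$ points $a$ are used, so the weight is at most $N^{r+4+o(1)}$.

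*Soundness.* Suppose that a solution has weight less than $J/2$. Then fewer than $J/2$ points $a$ carry a nonzero value. By counting dimensions, some combination $\sum_{i\le d}u_i\mu_i$, with $u_d=1$ and $d<J/2$, vanishes at all these points. Constraint 1 gives
$$\sum_{i\le d}u_i\,m_v(i+j)=0\qquad\text{whenever }j+d<J.$$
Let $\overline{\mathbb K}$ be the algebraic closure of $\mathbb K$, and let $\mathcal R=\overline{\mathbb K}[z]/(\sum_iu_iz^i)$. By this recurrence, there are linear functionals $L_v$ on $\mathcal R$ with $L_v(z^i)=m_v(i)$ for all $i<J$. Expanding $y\in\mathcal R$ in the basis $1,z,\dots,z^{d-1}$ and using constraints 2–4, we get
$$L_v(y^2)=L_v(y)^2,\qquad L_v(zy)=\sum_j\alpha_jL_{vj}(y),\qquad\sum_v\psi_vL_v(y)=0.\tag{2}$$
The first identity shows that $L_v$ vanishes on nilpotent elements and maps idempotents into $\mathbb F_2$.

By the Chinese remainder theorem, $1$ is a sum of idempotents $\iota_\zeta$ such that $(z-\zeta)\iota_\zeta$ is nilpotent. Since $L_\varnothing(1)=1$, one of them has $L_\varnothing(\iota_\zeta)=1$. Define $\beta_v=L_v(\iota_\zeta)\in\mathbb F_2$. The second identity in (2) becomes
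$$\zeta\beta_v=\sum_j\alpha_j\beta_{vj}.$$
Taking $v=\varnothing$ gives $\zeta=\sum_j\alpha_j\beta_j$. Taking $v=i$ then gives $\beta_{ij}=\beta_i\beta_j$, because the $\alpha_j$ are linearly independent over $\mathbb F_2$. By the third identity, $\beta$ satisfies the quadratic equations.

Thus every solution in the No case has weight at least $N^{r^2}/2$. Both bounds in the theorem follow for large $r$. $\square$

## 6 Obfuscating Matrix Programs

Fix $k\ge2$ and alphabets $\Sigma_1,\dots,\Sigma_k$. A *matrix program* $P$ of width $w$ has a matrix $P_{d,a}$ for each $d\in[k]$ and $a\in\Sigma_d$. These matrices are $1\times w$ in layer 1, $w\times1$ in layer $k$, and $w\times w$ otherwise. The program computes
$$P(a_1,\dots,a_k)=P_{1,a_1}\cdots P_{k,a_k}.$$

An entry in layer $d$ leads *from* a coordinate at position $d-1$ *to* a coordinate at position $d$. The unique coordinates at positions $0$ and $k$ are called $\mathsf{in}$ and $\mathsf{out}$. The other positions are *inner*.

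The direct sum $P\oplus P'$ computes $P+P'$. A function computed in width one is a *product function*. A *change of basis* is a tuple of invertible matrices $G=(G_1,\dots,G_{k-1})$. With $G_0=G_k=1$, put
$$(P^G)_{d,a}=G_{d-1}^{-1}P_{d,a}G_d.$$
The programs $P$ and $P^G$ compute the same function.

### 6.1 Randomizing a Block

The following lemma lets a random block of coordinates pass its randomness to another block.

**Lemma 6.1.** *Let $P$ be a random matrix program. Partition the coordinates at each inner position into $T$, $D$ and $O$, with $|T|=\kappa$. Let $I$ be a set of coordinates containing $\mathsf{in}$ and all of $T$. Assume the following.*

1. *The entries from $I$ to $T$ are uniform bits, independent of each other and of all other entries. All other entries into $T$ are zero.*
2. *The entries from $D$ to $O$ are zero.*
3. *Either the entries from $D$ to $\mathsf{out}$ are zero, or the entries from $T$ to $\mathsf{out}$ are uniform and independent as in item 1.*

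*Let $P^{(d)}$ be obtained by overwriting the entries from $I$ to $D$ in layers $d,\dots,k-1$ with fresh uniform bits, so that $P^{(k)}=P$. Then, for each $d\in[k-1]$, there is an independent random change of basis $G$ such that $(P^{(d+1)})^G$ and $P^{(d)}$ form a $\kappa$-rank pair. Its number of columns is at most the width.*

*Proof.* Let $K$ be a uniform matrix with rows indexed by $T$ and columns by $D$, both at position $d$. Let $G_d$ be the identity plus $K$ in block $(T,D)$, and let all other $G_i$ be the identity. Applying $G$ to $Q=P^{(d+1)}$ performs two operations, for every symbol $a$:
$$Q_{d,a}[\cdot,D]\mathrel{+}=Q_{d,a}[\cdot,T]\,K,\qquad Q_{d+1,a}[T,\cdot]\mathrel{+}=K\,Q_{d+1,a}[D,\cdot].$$

For every fixed $K$, the second operation preserves the distribution of $Q$. If $d=k-1$, this follows from item 3. If $d<k-1$, then by item 2 it changes only entries from $T$ to $T\cup D$. Those entries are uniform and independent of everything else, by item 1 and the definition of $P^{(d+1)}$.

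We may therefore apply only the first operation. Stack the blocks $Q_{d,a}[I,T]$, over all $a$, into a uniform matrix $C$. Let $\Phi(C,Y)$ be the program that has $C$ in these blocks, takes its remaining entries from $Q$, and has $Y$ added to the blocks $Q_{d,a}[I,D]$. This is an affine map independent of $C$ and $K$. The program $\Phi(C,CK)$ is distributed as $Q^G$, and $\Phi(C,Y)$ is distributed as $P^{(d)}$ for uniform $Y$. $\square$

Transposing all matrices and reversing the layers gives a mirror version of the lemma.

### 6.2 The Obfuscator

For a program $Q$, define $\mathrm{Pad}(Q)$ by adding two sets $S$ and $T$, each of $\kappa$ coordinates, at every inner position. Entries between coordinates of $Q$, including $\mathsf{in}$ and $\mathsf{out}$, are unchanged. Every entry that leaves $S$ or enters $T$ is an independent uniform bit. All other new entries are zero.

No path from $\mathsf{in}$ reaches $S$, and no path from $T$ reaches $\mathsf{out}$. Hence padding preserves the function. For a program $P$ of width $w$, define
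$$\mathrm{Obf}(P)=\mathrm{Pad}(P\oplus0_w)^G,$$
where $0_w$ is the all-zero program of width $w$ and $G$ is a uniform change of basis. The output has width $2w+2\kappa$. For fixed random choices, $\mathrm{Obf}$ is an affine map of the entries of $P$.

**Lemma 6.2.** *Let $M$ have $\kappa$-rank advantage at most $\eta_0$. If two programs $P,P'$ of width $w$ compute the same function, then*
$$\bigl|\Pr[M(\mathrm{Obf}(P))=1]-\Pr[M(\mathrm{Obf}(P'))=1]\bigr|\le6k\eta_0.$$

*Proof.* For $Q$ of width $2w$, let $\rho(Q)=\Pr[M(\mathrm{Pad}(Q)^G)=1]$. A change of basis of $Q$ does not affect $\rho(Q)$, because $G$ and the random blocks of the padding are uniform.

Call a set $D$ of inner coordinates of $Q$ *dead* if no nonzero entry leads from $D$ to a coordinate outside $D$. Suppose that $D$ is dead in both $Q$ and $Q'$, and that they differ only in entries into $D$. Apply Lemma 6.1 to their paddings, with $I$ the set of all coordinates. Both sequences end at the same distribution. The uniform $G$ absorbs the changes of basis, and each rank pair costs at most $\eta_0$. Therefore
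$$|\rho(Q)-\rho(Q')|\le2k\eta_0.\tag{3}$$

Call $D$ *unreachable* if no nonzero entry leads into $D$ from outside. Suppose that $D$ is unreachable in both programs, and that they differ only in entries leaving $D$. Then (3) holds by the mirror lemma, with $S$ in the role of $T$.

Obtain $Q_1$ from $P\oplus P'$ by zeroing the last layer of $P'$. Obtain $Q_2$ by zeroing the last layer of $P$ instead. The dead case of (3) compares $P\oplus0_w$ with $Q_1$, and $Q_2$ with $0_w\oplus P'$. The last of these is a change of basis of $P'\oplus0_w$.

It remains to compare $Q_1$ with $Q_2$, which agree in layers $1,\dots,k-1$. Let $V_d$ be the span of all row vectors obtained by multiplying their first $d$ layers. For $d<k-1$, each matrix in layer $d+1$ maps $V_d$ into $V_{d+1}$. The last layers agree on $V_{k-1}$, because $P$ and $P'$ compute the same function.

Change bases so that each $V_d$ is a coordinate subspace. The remaining coordinates form an unreachable set, and the two programs differ only in entries leaving that set. A third application of (3) finishes the proof. $\square$

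## 7 An Extraction Lemma for Compressed Examples

Fix $k$ and $\epsilon$ as in Theorem 1.2. By decreasing $\epsilon$, we may assume that it is rational. Put $\gamma=\epsilon/(10k^2)$.

Let $(H,t)$ come from Theorem 5.1, and identify its $q=2^\ell$ coordinates with $\Sigma=\mathbb F_2^\ell$. Take $\Gamma$ from Lemma 4.3. Run the algorithm of Hypothesis 1.1 with $\nu=k\ell$ and $\delta=\gamma/(2k)$. It outputs a parity branching program of size $s\le q^{\gamma/2}$ for a function $F\colon\Sigma^k\to\mathbb F_2$. For every constant $C$, with probability $1-o(1)$,
$$\mathrm{KS}^{C\log q}(F)\ge q^{k-\gamma/2}.\tag{4}$$

### 7.1 The Example Distribution

**Keys.** Let $\Lambda=\{0\}\cup(\Gamma^k\times[s])$. For $\sigma\in\Sigma^k$, define $f_\sigma\in\mathbb F_2^\Lambda$ by
$$f_\sigma[0]=1,\qquad f_\sigma[\tau,j]=\pi_j(\sigma+\tau).$$
The key $f_\sigma$ contains the values of $F$ on $\sigma+\Gamma^k$.

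Write the recurrences (1) for every $\tau\in\Gamma^k$, using coordinate $0$ in place of $\pi_0$. They form $|\Lambda|-1$ independent homogeneous equations. Adding a zero row gives a square matrix $A_\sigma$ whose row space is $f_\sigma^\perp$. Its entries are affine functions of the $\nu$ bits of $\sigma$.

**Masks.** We regard a function on $\Sigma^k\times\Lambda$ as a row vector. We also regard it as a function of $k$ symbols, the last of which belongs to $\Sigma\times\Lambda$. Define the following matrices acting on these vectors.

- $\Pi_0$ is block diagonal, with block $A_\sigma$ at $\sigma$.
- For $d\in[k]$, let $\Pi_d=\mathrm{Id}^{\otimes(d-1)}\otimes H\otimes\mathrm{Id}^{\otimes(k-d)}\otimes E_{00}$, where $E_{00}$ is the projection onto coordinate $0$ of $\Lambda$.

Each $\Pi_i$ is a sum of $\nu+1$ Kronecker products $B_1\otimes\dots\otimes B_k$, with one factor per symbol. For $\Pi_0$, use one term for each bit of $\sigma$ and one for the constant part. For the others, add zero terms.

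If $R$ is a matrix program, then the matrices $\sum_{a'}B_d[a',a]R_{d,a'}$ form a program computing $R\cdot(B_1\otimes\dots\otimes B_k)$. Taking the direct sum over all terms gives a program $R*\Pi_i$ that computes $R\cdot\Pi_i$. Its entries are linear in the entries of $R$.

**Examples.** Put $\kappa=\lceil q^\gamma\rceil$. For a program $u$ of width $k+1$, define
$$\mathrm{Enc}(u)=\mathrm{Obf}\Bigl(u\oplus\bigoplus_{i=0}^k\bigl((R_i\oplus0_1)*\Pi_i\bigr)\Bigr),$$
where $R_0,\dots,R_k$ are independent uniform programs of width $\kappa$. The output computes $u+\sum_iR_i\Pi_i$.

For $\sigma\in\Sigma^d$ with $0\le d\le k$, define the product function
$$\varphi_\sigma=e_\sigma\otimes t^{\otimes(k-d)}\otimes e_0.$$
To sample from $\mathcal E$, choose a uniform bit $b$ and output
$$(x,b),\qquad x=\mathrm{Enc}(b\varphi_\varnothing).$$
Here $b\varphi_\varnothing$ is padded with zero coordinates to width $k+1$, and $x$ is written as the list of its entries. If $W$ is the width of $x$ and $n$ is its length, then
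$$|\Lambda|\le q^{4k\gamma},\qquad W\le q^{2\gamma},\qquad q\le n\le q^{1+6k\gamma}.\tag{5}$$

Fix a program $M$ with $\kappa$-rank advantage at most $\eta_0$. Put
$$p(u)=\Pr[M(\mathrm{Enc}(u))=1],\qquad\eta=13k^2\eta_0.$$

**Lemma 7.1.** *Suppose that programs $u,u'$ of width $k+1$ satisfy $u'=u+\Delta\Pi_i$ as functions, for some $i$ and some product function $\Delta$. Then $|p(u)-p(u')|\le\eta$.*

*Proof.* For a program $R$ of width $\kappa+1$, let $\rho(R)$ be the acceptance probability when $R$ replaces $R_i\oplus0_1$ in $\mathrm{Enc}(u)$. By Lemma 6.2, replacing $R$ by an equivalent program changes $\rho$ by at most $6k\eta_0$. For fixed random choices, the encoding is affine in $R$. Hence the expectations of $\rho$ under the two members of a rank pair differ by at most $\eta_0$.

Represent $\Delta$ in width one, and let $\Delta^0$ be the result of zeroing its first layer. Apply Lemma 6.1 to $R_i\oplus\Delta$ and to $R_i\oplus\Delta^0$. In both cases, let $T$ be the coordinates of $R_i$, let $D$ be the extra coordinate, and let $I=T\cup\{\mathsf{in}\}$.

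The two programs differ only in entries from $\mathsf{in}$ to $D$, so both sequences end at the same distribution. Each step is a change of basis followed by a rank pair. Thus
$$|\mathbb E\rho(R_i\oplus\Delta)-\mathbb E\rho(R_i\oplus\Delta^0)|\le2(k-1)(6k+1)\eta_0.$$
By Lemma 6.2, the two expectations are within $6k\eta_0$ of $p(u')$ and $p(u)$, respectively. The total is at most $13k^2\eta_0$. $\square$

Taking $\Delta=0$ shows that equivalent programs have $p$-values within $\eta$. We now fix one program of width $k+1$ for every sum of at most $k+1$ product functions, and regard $p$ as defined on these functions. For $0$ and $\varphi_\varnothing$, we use the programs in the definition of $\mathcal E$.

### 7.2 A Tree of Known Keys

Let $\theta>0$, $\theta_d=\theta/(2q)^d$ and $g=\lceil q^{1-\gamma}\rceil$. Order $\Sigma$ lexicographically. For a random function $U$, call a node $\sigma\in\Sigma^d$ *sensitive at $U$* if
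$$\bigl|\mathbb E[p(U+\varphi_\sigma)-p(U)]\bigr|\ge\theta_d.$$
For $d<k$ and $y\in\mathbb F_2^\Sigma$, write
$$\varphi_\sigma[y]=\sum_{a\in\Sigma}y_a\varphi_{\sigma a}=e_\sigma\otimes y\otimes t^{\otimes(k-d-1)}\otimes e_0.$$
This is a product function, and $\varphi_\sigma[t]=\varphi_\sigma$.

Consider a tree $\mathcal T$ of words over $\Sigma$, with a bit $b_\sigma$ at each node other than the root. Its *offsets* are the random functions
$$U_\varnothing=0,\qquad U_{\sigma a}=U_\sigma+\varphi_\sigma[Y+b_{\sigma a}t].\tag{6}$$
Here $Y$ is a fresh uniform vector supported on $\{a'<a:\sigma a'\notin\mathcal T\}$. An offset at depth $d$ is a sum of $d$ product functions.

**Lemma 7.2 (Extraction).** *Suppose that $(H,t)$ is a No instance, that $|p(\varphi_\varnothing)-p(0)|\ge\theta$, and that $\eta\le\theta_k/20$. Then there is a tree $\mathcal T$ of depth $k$, with bits as above and exactly $g$ children at every node of depth less than $k$, that has the following property. For every leaf $\sigma$ and every $j\in\Lambda$, the quantity*
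$$\bigl|\mathbb E[p(U_\sigma+e_\sigma\otimes e_j)-p(U_\sigma)]\bigr|$$
*is at most $\eta$ if $f_\sigma[j]=0$, and at least $\theta_k-\eta$ if $f_\sigma[j]=1$.*

*Proof.* We build the tree so that every node $\sigma$ is sensitive at $U_\sigma$. This holds at the root by assumption.

Let $\sigma$ be a node of depth $d<k$. For $I\subseteq\Sigma$ and $b\in\mathbb F_2$, define
$$U_{I,b}=U_\sigma+\varphi_\sigma[Y_I+bt],\qquad p_b(I)=\mathbb E\,p(U_{I,b}),$$
where $Y_I$ is a fresh uniform vector supported on $I$. Sensitivity of $\sigma$ says that $|p_1(\emptyset)-p_0(\emptyset)|\ge\theta_d$.

Start with $I=\emptyset$ and scan the symbols $a$ in order. If $\sigma a$ is sensitive at $U_{I,b}$ for some $b$, mark $a$ and set $b_{\sigma a}=b$. Otherwise add $a$ to $I$. In the latter case, each $p_b(I)$ changes by less than $\theta_{d+1}/2$, because
$$p_b(I\cup\{a\})=\tfrac12\mathbb E\,p(U_{I,b})+\tfrac12\mathbb E\,p(U_{I,b}+\varphi_{\sigma a}).$$
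At the end of the scan,
$$|p_1(I)-p_0(I)|\ge\theta_d-q\theta_{d+1}=\theta_d/2>\eta.\tag{7}$$

Suppose that fewer than $g$ symbols were marked. Since $(H,t)$ is a No instance, no solution is supported on $\Sigma\setminus I$. By linear duality, $t=yH+y'$ for some $y$ and some $y'$ supported on $I$. Hence $Y_I+t$ has the same distribution as $Y_I+yH$. But
$$\varphi_\sigma[yH]=\varphi_\sigma[y]\,\Pi_{d+1},$$
so Lemma 7.1 gives $|p_1(I)-p_0(I)|\le\eta$. This contradicts (7).

Let the children of $\sigma$ be given by the first $g$ marked symbols. When one of them, say $a$, was marked, $I$ consisted exactly of the symbols $a'<a$ that do not give children. Its offset therefore has the form (6).

Finally, let $\sigma$ be a leaf. The vector $e_j+f_\sigma[j]e_0$ is orthogonal to $f_\sigma$, so it equals $yA_\sigma$ for some $y$. Therefore
$$e_\sigma\otimes e_j=f_\sigma[j]\varphi_\sigma+(e_\sigma\otimes y)\Pi_0.$$
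Both claimed bounds follow from Lemma 7.1 and the sensitivity of $\sigma$. $\square$

## 8 NP-Hardness of Learning Formulas

We first turn the tree into a short description of $F$. The decoder must estimate acceptance probabilities without inverting matrices or storing many random examples.

**Lemma 8.1.** *Under the conditions of Lemma 7.2, suppose also that $\theta\ge q^{-O(1)}$ and that $M$ has space $O(\log q)$. Then*
$$\mathrm{KS}^{O(\log q)}(F)\le|M|+O(q^{k-\gamma}).$$

*Proof.* We describe the stored randomness, the computation of a key bit, and the computation of $F$.

*Stored randomness.* We can write $\mathrm{Enc}(u)=(\widehat u+X)^G$, where addition is entrywise. Here $\widehat u$ places $u$ in its designated coordinates and has zeros elsewhere. The program $X$ is a linear image of the $R_i$ and the padding bits. It is therefore uniform on a linear space $\mathcal X$ that does not depend on $u$.

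The vectors $Y$ in (6) can be obtained by zeroing coordinates of $k$ uniform vectors. All the randomness needed to encode an offset is thus a uniform element of the group
$$\Omega=(\mathbb F_2^\Sigma)^k\times\mathcal X\times\mathrm{GL}_W(\mathbb F_2)^{k-1}.$$

Let $m=\lceil\sqrt q\rceil$, and let $r$ be a constant. Choose independent uniform $\omega_{i,j}\in\Omega$ for $i\in[r]$ and $j\in[m]$. The $m^r$ products
$$\omega_{1,j_1}\omega_{2,j_2}\cdots\omega_{r,j_r}$$
are uniform and pairwise independent. Indeed, of any two such products, one contains a uniform factor that is absent from the other.

We need the acceptance probabilities for $U_\sigma$ and $U_\sigma+e_\sigma\otimes e_j$, over all leaves $\sigma$ and all $j$. We represent each function by the direct sum of its displayed product terms, padded to width $k+1$. There are at most $q^k(|\Lambda|+1)$ such probabilities.

By Chebyshev's inequality, the average over the $m^r$ products misses a given probability by more than $\theta_k/10$ with probability at most $25/(\theta_k^2m^r)$. For a large constant $r$, some choice of the $\omega_{i,j}$ makes all the estimates accurate. Store these elements together with the inverses of their matrices. By (5), this takes $O(q^{3/2+6k\gamma})=O(q^{1.8})$ bits.

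*Computing a key bit.* Also store $M$, $t$, $\Gamma$ and the tree with its bits. The tree takes $O(g^k\log q)=O(q^{k-k\gamma}\log q)$ bits. The supports in (6) can be determined by scanning it.

Every entry of an encoded example is obtained from the stored data by a constant number of matrix sums and products. It can therefore be computed in space $O(\log q)$. We run $M$, recomputing each input bit when it is requested, and count acceptances over the $m^r$ products.

Our choice of representation changes each expectation by at most $\eta$. By Lemma 7.2, the absolute difference of the two estimates is at most $3\eta+\theta_k/5<\theta_k/2$ if $f_\sigma[j]=0$. It is at least $\theta_k-3\eta-\theta_k/5>\theta_k/2$ otherwise. Comparing the difference of the two counts with a stored integer threshold gives $f_\sigma[j]$.

*Computing $F$.* Call $z\in\Sigma^k$ *covered* if $z=\sigma+\tau$ for a leaf $\sigma$ and some $\tau\in\Gamma^k$. For uniform $z$, descend the tree by choosing at step $d$ the first child symbol $\sigma_d$ with $z_d\in\sigma_d+\Gamma$. By Lemma 4.3, each step fails with conditional probability at most $q^{-\gamma}$. Hence at most $kq^{k-\gamma}$ points are uncovered. Store their $F$-values in lexicographic order.

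On input $z$, search for $\sigma$ and $\tau$. If they exist, output $f_\sigma[\tau,s]=F(z)$. Otherwise, count the uncovered points preceding $z$ and read the corresponding stored bit.

The space used is $O(\log q)$. Since $k\ge2$ and $\gamma\le1/40$, all stored data other than $M$ take $O(q^{k-\gamma})$ bits. $\square$

*Proof of Theorem 1.2.* The reduction constructs $(H,t)$ and the parity branching program for $F$, and outputs a circuit that samples $\mathcal E$. All steps take time $q^{O(1)}$.

The circuit samples each invertible matrix by rejection, using the identity if $n$ attempts fail. A uniform binary square matrix is invertible with probability greater than $1/4$, so this changes the distribution by $2^{-\Omega(n)}$. It never changes the function computed by an example.

*Completeness.* Let $\xi$ be a solution of weight at most $q^\gamma$. Define the column vector
$$\Xi(\sigma,j)=\xi_{\sigma_1}\cdots\xi_{\sigma_k}\,f_\sigma[j].$$
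We have $\Pi_0\Xi=0$ because $A_\sigma f_\sigma=0$. For $d\in[k]$, we have $\Pi_d\Xi=0$ because $f_\sigma[0]=1$ and $H\xi=0$. Also $\langle\varphi_\varnothing,\Xi\rangle=\langle t,\xi\rangle^k=1$. Thus every example $(x,b)$ satisfies
$$b=\sum_{\sigma,j}\Xi(\sigma,j)\,x(\sigma,j),$$
where $x(\sigma,j)$ denotes the value computed by the matrix program $x$.

Each $x(\sigma,j)$ is a degree-$k$ polynomial in the bits of $x$ with $W^{k-1}$ monomials. By (5), the whole sum has at most
$$q^{k\gamma}\,|\Lambda|\,W^{k-1}\le q^{7k\gamma}\le n^\epsilon$$
monomials.

*Soundness.* Let $(H,t)$ be a No instance. Suppose that a program $M$ of size $n^{k-\epsilon}$ and space $c\log n$ has accuracy greater than $1/2+n^{-c}$. On the exact distribution $\mathcal E$, its accuracy is
$$\frac12+\frac{p(\varphi_\varnothing)-p(0)}2.$$
We may therefore take $\theta=n^{-c}$.

Since $n=\kappa^{O(1)}$, Lemma 4.2 bounds the rank advantage of $M$ by any desired inverse polynomial in $q$. In particular, $\eta\le\theta_k/20$. By (5),
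$$|M|\le q^{(k-\epsilon)(1+6k\gamma)}\le q^{k-\gamma}.$$
Lemma 8.1 gives $\mathrm{KS}^{C\log q}(F)=O(q^{k-\gamma})$, for a constant $C$ that depends only on $k$, $\epsilon$ and $c$. This contradicts (4), which holds with probability $1-o(1)$ over the randomness of the reduction. $\square$

*Proof of Corollary 1.3.* Take $\epsilon=1/3$. A degree-$k$ polynomial with $n^{1/3}$ monomials is a parity of $n^{1/3}$ conjunctions. It has a representation of size $O(kn^{2/3})\le n$ in each of the listed classes.

For item 1, choose $k$ large enough that every member of $\mathcal C$ of size $n^c$ is a logarithmic-space program of size $n^{k-1/3}$. Draw $n^k$ examples from the distribution in Theorem 1.2. In the No case, the probability that any such program is consistent with all of them is at most $2^{n^{k-1/3}+1}(2/3)^{n^k}=o(1)$.

For item 2, suppose that a learner runs in time $n^a$ and achieves advantage $n^{-a}$, for an integer $a$. Apply Theorem 1.2 with $k=a+1$ and a sufficiently large $c>a$. Run the learner for $n^a$ steps, and reject unless it outputs a member of $\mathcal C$. Estimate the accuracy of its output to within $n^{-a}/10$ on fresh examples, and accept if the estimate exceeds $1/2+n^{-a}/2$. This distinguishes the two cases, so $\mathsf{NP}\subseteq\mathsf{BPP}$.

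Conversely, if $\mathsf{NP}\subseteq\mathsf{BPP}$, a consistent member of $\mathcal C$ of linear size can be found in randomized polynomial time. Occam's razor [BEHW87] turns this into a PAC learner. $\square$

## A The Role of the Assumption

Proposition A.1 of [Hir22] concerns randomized polynomial-time reductions whose size parameter $s$ is superlinear in the length of the NP instance. In the Yes case, a program of size $s$ with a fixed polynomial running time must label all examples correctly. In the No case, every $t_2(n)$-time program of size $1.01sn$ must have accuracy less than $1/2+1/(5s)$. If such a reduction exists for every polynomial $t_2$, then $\mathsf P\ne\mathsf{NP}$ implies $\mathsf{DistNP}\not\subseteq\mathsf{AvgP}$.

Suppose that the conclusion of Theorem 1.2 holds for $k=2$ and $\epsilon=1/3$, with $n$ at least the cube of the instance length, as in our reduction. Put $s=\lceil\sqrt n\rceil$. The Yes polynomial is a polynomial-time program of size at most $s$.

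If $\mathsf P=\mathsf L$, every $t_2(n)$-time program of size $1.01sn$ has an equivalent logarithmic-space program of size $1.01sn+O(\log n)<n^{5/3}$. The premise of the proposition then holds. An unconditional version of our reduction would therefore show that either $\mathsf P\ne\mathsf L$ or Heuristica does not exist.
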